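# Anyone Can Trace: Efficient Query Release Gives Away Whole Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk, Malkin, Ullman, and Zhandry (TCC'16) showed that, if one-way functions and indistinguishability obfuscation exist, then some fixed family of $\tilde O(n^7)$ statistical queries cannot be answered efficiently with differential privacy. Their attack needs a master key held by whoever manufactured the data, and it singles out one row. We ask who else can see the breach, and how large it is.

1. Under the same assumptions, there is a fixed family $Q$ of $n^{5+\gamma}$ queries, for any $\gamma>0$, such that a *public* program recovers $\Omega(\log|Q|/\alpha^2)$ complete records from the $\alpha$-accurate answers of any efficient curator, even one who knows the program. The count is optimal, since a random subsample of that size answers all the queries. An exponential-time curator can answer the same queries with pure differential privacy.
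2. If the obfuscator is succinct in the input length, the attack needs nothing but the answers.
3. Over a data universe of polynomial size, an efficient curator can defeat any such attack.

Our main tool is a traitor-tracing scheme with ciphertexts of logarithmic length whose tracing key can be published. In particular, we obtain a publicly traceable binary fingerprinting code.

## 1 Introduction

A curator holds a dataset $D\in X^n$ and wants to publish, for every predicate $q$ in a fixed family $Q$, the fraction of rows that satisfy $q$, up to error $\alpha$. The simplest method is to publish $O(\log|Q|/\alpha^2)$ random rows. This protects most people perfectly and a few not at all. Differential privacy [DMNS06] asks that everyone be protected. It is achievable once $n$ is polynomial in $\log|X|$, $\log|Q|$ and $1/\alpha$ [BLR13], but the general algorithms take time polynomial in $|X|$ and $|Q|$ [DNR+09, HR10, Zou26].

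Kowalczyk, Malkin, Ullman, and Zhandry [KMUZ16] showed that neither dependence can be removed. Assuming indistinguishability obfuscation (iO) and one-way functions, they gave one hard family with only $\tilde O(n^7)$ queries and another with a universe of size only $\tilde O(n^7)$.

These theorems say little about the harm that an efficient curator does. The violation is detected with a secret master key, which already determines how every row answers every query. For all the proof shows, the release might be harmless to anyone without that key. A curator who knew the attack might also test candidate releases until one passed. This leads to our question.

> *When differential privacy is infeasible, how many records must an efficient curator give away, and to whom?*

With polynomially many queries, the answer is as bad as it could be. The curator can be forced to give away as many records as subsampling does, in full, to everyone.

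### 1.1 Our Results

The dataset will be sampled from a population. The attacker has a public string $pk$, which is generated with the population, does not depend on who was sampled, and is also given to the curator. The queries do not depend on the population or on $pk$.

**Theorem 1.1 (Public exposure with few queries).** *Assume that iO and one-way functions exist. There is a constant $c_0$ such that, for every polynomial $n=n(\lambda)\ge\lambda^{c_0}$ and every $\alpha\in[1/\lambda,10^{-4}]$, there are*

- *pairs $(X_\lambda,Q_\lambda)$ with $\log|X_\lambda|\le\lambda^{c_0}$ and $|Q_\lambda|\le\lambda^{c_0}n^5$,*
- *an efficient sampler for a population $\mathcal P\subseteq X_\lambda$ and a string $pk$, and*
- *an efficient deterministic algorithm $\mathsf{Read}$,*

*with the following properties. Let $D$ consist of $n$ independent uniform samples from $\mathcal P$.*

1. *For every efficient $A$, except with negligible probability, if $a=A(D,pk)$ is $\alpha$-accurate then $\mathsf{Read}(pk,a)$ outputs $\Omega(\log|Q_\lambda|/\alpha^2)$ distinct rows of $D$.*
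2. *An efficient algorithm given $pk$ and any polynomial number of samples from $\mathcal P$, possibly zero, finds a member of $\mathcal P$ that it was not given with only negligible probability.*
3. *If $A(\cdot,pk)$ is $(\varepsilon,\delta)$-differentially private, with any running time, then $\mathsf{Read}$ outputs at most $e^\varepsilon/\lambda+n\delta$ rows of $D$ in expectation. Some inefficient $(1,0)$-differentially private algorithm is $\alpha$-accurate with probability $1-2^{-\lambda}$.*

The constant in the $\Omega$ depends only on the degree of $n$. Taking this degree large gives $\log|X|\le n^\gamma$ and $|Q|\le n^{5+\gamma}$, so the exponent $7$ of [KMUZ16] also improves. For every constant $\alpha<1/2$, the theorem holds with one exposed row in item 1.

The number of rows is optimal up to the constant: by item 2, a curator who answers from a subsample exposes nobody outside it. Publishing $t$ random rows is $(0,t/n)$-differentially private, so the following bound is tight as well. The theorem of [KMUZ16] excludes $\delta\le1/2n$.

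**Corollary 1.2 (Subsampling is optimal).** *For this family, an efficient $(\ln\lambda,\delta)$-differentially private algorithm that is $\alpha$-accurate with probability $1/2$ must have $\delta=\Omega(\log|Q_\lambda|/(\alpha^2n))$.*

With a stronger obfuscator, the attacker needs no side information.

**Theorem 1.3 (Exposure from the answers alone).** *Assume that input-succinct iO (Section 5) and one-way functions exist. Then Theorem 1.1 holds with $pk$ empty.*

The two hardness results of [KMUZ16] look like mirror images, but our question separates them.

**Theorem 1.4 (No public exposure for small universes; informal).** *Suppose $|X|$ is polynomial. For every efficient attack that sees only $pk$ and answers to queries, there is an efficient curator, accurate on all of $Q$, against which the attack does essentially no better than against a differentially private algorithm.*

**On the assumptions.** Theorem 1.1 uses only iO for circuits and one-way functions, both with polynomial security. Theorem 1.4 is unconditional. Input-succinct iO follows from public-coin differing-inputs obfuscation together with other assumptions [IPS15], and we do not know how to obtain it from ordinary iO. Jain and Jin [JJ22] construct it for programs whose equivalence has a suitable formal proof. We leave open whether their method applies to our programs.

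### 1.2 Techniques

We start from the short-ciphertext scheme of [KMUZ16]. A pseudorandom function gives each ciphertext $c$ a hidden index $F(c)\in\{0,\dots,N\}$, and user $i$ decrypts $c$ to $1$ when $i\le F(c)$. Let $b_j$ be the average response of a pirate decoder on ciphertexts of index $j$. Only user $i$ can tell index $i$ from index $i-1$, so a large gap $b_i-b_{i-1}$ incriminates her.

Tracing is usually made public by letting anyone encrypt to any index. With polynomially many ciphertexts, this would reveal all of $F$. Even black-box access to the gap test is unsafe. The test for a guilty user $i+1$ involves $b_i$, so pirates can hold it at its threshold, flip one response at a time, and learn how the innocent user $i$ decrypts.

**A test that ignores the innocent.** We take the tail sums $\sum_{j\ge\ell}b_j$, subtract a concave parabola in $\ell$, and accuse the user at the global maximum. The value at $\ell$ depends only on how user $\ell$ decrypts. Because of the parabola, a user without a large gap lies strictly below the average of her neighbors. She can then be left out of the maximization, and her secret has no effect on the result.

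**Publishing the test.** We obfuscate a program that runs this test and prints the accused user's key. Decoders that frame user $i$ exist in exponential numbers, so iO does not let us simply delete her key. Instead we change $F$ undetectably so that the split between indices $i-1$ and $i$ carries a list-decodable encoding of her secret. Any decoder that frames her now contains that secret. The program can recover it from its own input, and needs to store only a one-way image of it.

**Many records.** We run $\Theta(\log|Q|/\alpha^2)$ independent schemes and query signed sums of their decryptions. From accurate answers we reconstruct a working decoder for half of the schemes.

### 1.3 Related Work

Dwork et al. [DNR+09] connected privacy to traitor tracing [CFN94]. Ullman [Ull13] proved hardness for $n^{2+o(1)}$ queries that are given as input, and Kowalczyk, Malkin, Ullman, and Wichs [KMUW18] based hardness for a fixed family on one-way functions, with $X$ and $Q$ both superpolynomial. These attacks use secrets, as do the adaptive attacks of [HU14, SU15], which recover most rows. Curators can be forced to copy rows when they must output synthetic data [DNR+09, UV11]. Theorem 1.1 places no restriction on the output.

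Publicly traceable schemes with superpolynomially many ciphertexts are known [BW06, BZ14], including schemes that recover information embedded in a key [NWZ16]. The fingerprinting codes of Boneh and Shaw [BS98] and Tardos [Tar08] are traced in secret. We know of no earlier binary code that resists arbitrary coalitions holding the tracing key. The attack of [DSS+15] needs little side information, but it must be given the record that it tests.

Several of our ingredients are borrowed. The index code is that of [BS98], and accusing the best-matching user goes back to [CFN94]. Ishai, Jain, Lou, Sahai, and Zhandry [IJL+23] combined iO with list decoding, in the manner of fuzzy commitments [JW99], to construct wiretap codes; our last hybrid adapts their idea. Bun, Ullman, and Vadhan [BUV14] composed fingerprinting codes with reconstruction attacks [DN03], and Section 4 follows that approach. Theorem 1.4 is an application of private multiplicative weights [HR10, HLM12].

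## 2 Differential Privacy Preliminaries

A randomized algorithm $A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[A(D)\in S]\le e^\varepsilon\Pr[A(D')\in S]+\delta$ for every set $S$ and all $D,D'\in X^n$ that differ in one row.

A *statistical query* is a predicate $q:X\to\{0,1\}$. We write $q(D)$ for its average over the rows of $D$, and likewise for its average over a set or a distribution. An algorithm outputs a summary, from which an evaluator computes an answer $a_q$ to each $q\in Q$. The summary is *$\alpha$-accurate* if $|a_q-q(D)|\le\alpha$ for all $q\in Q$. When $|Q|$ is polynomial, we identify the summary with the vector $a$.

*Efficient* means polynomial time in $\lambda$, including any evaluator. Adversaries and curators may be non-uniform, and our assumptions are against non-uniform adversaries. All parameters are efficiently computable, and $\lambda$ is sufficiently large. We reserve $\mathrm{poly}(\lambda)$ for polynomials that do not depend on the number of rows or users. An event is *overwhelmingly likely* if it fails with negligible probability.

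## 3 Publicly Traceable Schemes

### 3.1 Syntax and Correctness

There are $N$ users, where $N$ is polynomially bounded and $M=N+1\ge128$ is a power of two. The ciphertexts form a fixed set $\mathcal C$ of polynomial size $m$. A scheme consists of three efficient algorithms.

- $\mathsf{Setup}(1^\lambda)$ outputs distinct user keys $sk_1,\dots,sk_N$, a master key describing a function $F:\mathcal C\to\{0,\dots,N\}$, and a *tracing key* $tk$.
- $\mathsf{Dec}(sk,c)$ is deterministic and outputs a bit on every input. Correctness requires $\mathsf{Dec}(sk_i,c)=\mathbb I\{i\le F(c)\}$.
- $\mathsf{Trace}(tk,s)$ is deterministic. It takes a *decoder* $s:\mathcal C\to\{\pm1\}$, given as a table, and outputs a string or $\bot$.

The sender broadcasts $0$ or $1$ by choosing a random ciphertext of index $0$ or $N$, respectively.

### 3.2 Security

**Definition 3.1 (Useful decoders).** A decoder $s$ is *useful* for $F$ if at least one of the following holds.

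- **(U1)** $s=-1$ on at least $2/3$ of $F^{-1}(0)$, and $s=+1$ on at least $2/3$ of $F^{-1}(N)$.
- **(U2)** $s(c)=\mathrm{sign}(2F(c)-N)$ for all but at most $m/6$ ciphertexts $c$.

Since $N$ is odd, $2F(c)-N$ is never zero.

**Definition 3.2 (Public traceability).** A scheme is *publicly traceable* if it has two properties.

- *Completeness.* With overwhelming probability over $\mathsf{Setup}$, every set $F^{-1}(j)$ has size between $0.9m/M$ and $1.1m/M$, and $\mathsf{Trace}(tk,s)\in\{sk_1,\dots,sk_N\}$ for every useful $s$.
- *Key hiding.* For every efficient adversary and every $i=i(\lambda)\in[N]$, the probability that the adversary outputs $sk_i$, given $tk$ and all the other user keys, is negligible.

So if an efficient coalition holding $tk$ produces a useful decoder, anyone can extract the key of one of its members. A word that agrees with the coalition's decryptions wherever they are unanimous satisfies (U1). The users' decryption tables therefore form a fingerprinting code with public tracing.

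The restriction to efficient pirates is necessary. The majority of three codewords can be produced by each of the three pairs [BS98], and any verdict on it is wrong for some pair. An unbounded pair holding $tk$ can search for such a word.

## 4 Exposing Records by Public Tracing

**Theorem 4.1.** *Suppose that for every $N$ as above there is a publicly traceable scheme with $m=O(\lambda^3N^5)$ whose key length and decryption time are $\mathrm{poly}(\lambda)$. Then the conclusion of Theorem 1.1 holds. If also $|tk|\le\mathrm{poly}(\lambda)$, it holds with $pk$ empty.*

Theorems 1.1 and 1.3 follow from this and the construction in Section 6. The rest of this section proves Theorem 4.1.

### 4.1 The Population and the Queries

Let $M$ be the least power of two above $\lambda n$, so that $\lambda n\le N<2\lambda n$. Put
$$g=\lfloor(10^4\alpha)^{-2}\rfloor,\qquad B=\lceil\log_2\lambda\rceil,\qquad G=Bg .$$
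Run $\mathsf{Setup}$ independently for each $e\in[G]$, obtaining $F_e$, $tk_e$ and keys $sk_{e,i}$. Set
$$\mathcal P=\{(e,sk_{e,i}):e\in[G],\ i\in[N]\},\qquad pk=(tk_1,\dots,tk_G).$$
The universe $X$ consists of all pairs $(e,sk)$ in which $sk$ is a string of the right length.

Let $\Xi\subseteq\{\pm1\}^g$ be a four-wise independent multiset of size at most $(2g)^4$, obtained in the usual way from cubic polynomials over a binary field. Define
$$V=\{(\eta_1\xi,\dots,\eta_B\xi):\ \xi\in\Xi,\ \eta\in\{\pm1\}^B\}\subseteq\{\pm1\}^G .$$
For each $v\in V$ and $c\in\mathcal C$, the family $Q$ contains the query
$$q_{v,c}(e,sk)=\mathbb I\{2\,\mathsf{Dec}(sk,c)-1=v_e\}.$$
Since $g\le\lambda^2$, we have $|V|\le\mathrm{poly}(\lambda)$ and $|Q|\le\mathrm{poly}(\lambda)\,n^5$. Also $\log|Q|=O(\log\lambda)$, so $G=\Omega(\log|Q|/\alpha^2)$.

**Claim 4.2.** *For every $\Delta\in\mathbb R^G$, $\ \max_{v\in V}\langle v,\Delta\rangle\ge\|\Delta\|_1/\sqrt{3g}$.*

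*Proof.* Split $\Delta$ into blocks $\Delta^1,\dots,\Delta^B\in\mathbb R^g$. For uniform $\xi\in\Xi$, the variable $Z_k=\langle\xi,\Delta^k\rangle$ has $\mathbb EZ_k^2=\|\Delta^k\|_2^2$ and $\mathbb EZ_k^4\le3\|\Delta^k\|_2^4$. Hölder's inequality $(\mathbb EZ_k^2)^3\le(\mathbb E|Z_k|)^2\,\mathbb EZ_k^4$ gives
$$\mathbb E|Z_k|\ge\|\Delta^k\|_2/\sqrt3\ge\|\Delta^k\|_1/\sqrt{3g}.$$
Choose $\xi$ for which $\sum_k|Z_k|$ is at least its mean, and choose $\eta_k$ with $\eta_kZ_k=|Z_k|$. ∎

### 4.2 The Reader

Define $\mu(c)\in[-1,1]^G$ by $\mu_e(c)=(2F_e(c)-N)/N$. Correctness of decryption gives
$$2q_{v,c}(\mathcal P)-1=\langle v,\mu(c)\rangle/G. \tag{1}$$

> **$\mathsf{Read}(pk,a)$**
> 1. For each $c$, use linear programming to find $\hat\mu(c)\in[-1,1]^G$ with $|2a_{v,c}-1-\langle v,\hat\mu(c)\rangle/G|\le4\alpha$ for all $v\in V$. If there is none, halt with no output.
> 2. For each $e$, let $s_e(c)=+1$ if $\hat\mu_e(c)\ge0$, and $s_e(c)=-1$ otherwise.
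> 3. Output $(e,\mathsf{Trace}(tk_e,s_e))$ for every $e$ on which $\mathsf{Trace}$ does not return $\bot$.

**Lemma 4.3.** *Suppose the completeness event holds for all $G$ schemes, and $|a_q-q(\mathcal P)|\le2\alpha$ for all $q\in Q$. Then $\mathsf{Read}(pk,a)$ outputs at least $G/2$ distinct members of $\mathcal P$.*

*Proof.* By (1), $\mu(c)$ is feasible in step 1. Hence $\Delta(c)=\hat\mu(c)-\mu(c)$ satisfies $\langle v,\Delta(c)\rangle\le8\alpha G$ for all $v\in V$. By Claim 4.2,
$$\|\Delta(c)\|_1\le8\alpha\sqrt{3g}\,G\le G/500 .$$
By Markov's inequality, for at least $G/2$ values of $e$ the average of $|\Delta_e(c)|$ over $c$ is at most $1/250$. Fix such an $e$.

If $s_e(c)\ne\mathrm{sign}(\mu_e(c))$, then $|\Delta_e(c)|\ge|\mu_e(c)|$. So either $|\Delta_e(c)|\ge1/10$ or $|\mu_e(c)|<1/10$. The first case covers at most $0.04m$ ciphertexts. The second involves at most $N/10+1$ indices, so it covers at most $1.1(N/10+1)m/M\le0.12m$ ciphertexts. As $0.16<1/6$, the decoder $s_e$ satisfies (U2), and $\mathsf{Trace}$ returns a key of scheme $e$. ∎

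### 4.3 Proof of Theorem 4.1

*Item 2.* Suppose an efficient algorithm finds a new member with probability $p$. Then for some label $(e,i)$ it finds that member, without having been given it, with probability at least $p/(GN)$. We use it to attack key hiding for user $i$. Treat the challenge as scheme $e$, generate the other schemes, and draw the labels of the samples. Abort if $(e,i)$ is drawn. Otherwise all the samples are known, and we run the algorithm. This recovers the missing key with probability at least $p/(GN)$, so $p$ is negligible.

*Item 1.* Take $c_0\ge3$, so that $n\alpha^2\ge\lambda$. By Hoeffding's inequality, $|q(D)-q(\mathcal P)|\le\alpha$ for all $q$, except with probability $2|Q|e^{-2\lambda}$. So with overwhelming probability, Lemma 4.3 applies to every $\alpha$-accurate $a$. By item 2, applied to $A$ followed by $\mathsf{Read}$, the members that are output lie in $D$ with overwhelming probability.

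*Item 3.* Fix $\mathcal P$ and $pk$. Let $D'$ be $D$ with row $k$ resampled. Then $D_k$ is uniform over $GN$ records and independent of $D'$, while $\mathsf{Read}$ outputs at most $G$ records. Differential privacy gives
$$\Pr[D_k\in\mathsf{Read}(pk,A(D,pk))]\le e^\varepsilon\Pr[D_k\in\mathsf{Read}(pk,A(D',pk))]+\delta\le e^\varepsilon/N+\delta .$$
Summing over $k$ and using $N\ge\lambda n$ proves the bound.

The $(1,0)$-differentially private algorithm of [BLR13] is $\alpha$-accurate with probability $1-2^{-\lambda}$ once $n\ge C(\log|X|\log|Q|/\alpha^3+\lambda/\alpha)$, for an absolute constant $C$. This quantity is $\mathrm{poly}(\lambda)$, so a large enough $c_0$ suffices. (On that algorithm's answers $\mathsf{Read}$ still prints members of $\mathcal P$, but with high probability none of them is in $D$.)

*Removing $pk$.* If $|tk|\le\mathrm{poly}(\lambda)$, then $|pk|\le\mathrm{poly}(\lambda)$. Add a field of this length to the records, fill it with $pk$ for every member of $\mathcal P$, and add one query for each of its bits. All rows of $D$ agree on these queries, so rounding accurate answers recovers $pk$. The reader does this first, runs as before with a time limit, and appends the recovered string to each output. The size bounds and the three arguments above are unchanged. ∎

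**Larger errors.** For a constant $\alpha<1/2$, take $G=1$ and the queries $q_c(sk)=\mathsf{Dec}(sk,c)$. The reader traces the decoder with $s(c)=+1$ exactly when $a_c>1/2$. Every row decrypts index $0$ to $0$ and index $N$ to $1$, so accurate answers give (U1). This replaces Lemma 4.3 and exposes one row.

*Proof of Corollary 1.2.* The expected number of exposed rows is at least $(G/2)(1/2-o(1))$ by item 1, and at most $1+n\delta$ by item 3. Since $G\to\infty$, we get $\delta=\Omega(G/n)$. ∎

## 5 Cryptographic Primitives

**Puncturable pseudorandom functions.** A key for $F$ can be punctured at a point $x$. The punctured key $F^{\{x\}}$ evaluates $F$ everywhere else, and $(F^{\{x\}},F(x))$ is indistinguishable from $F^{\{x\}}$ paired with a uniform value. Such families follow from one-way functions; see [SW14].

**Indistinguishability obfuscation** [GGH+13]. An obfuscator efficiently maps a circuit to an equivalent one. Suppose an efficient sampler produces auxiliary information and two circuits of equal size that are equivalent with overwhelming probability. Then their obfuscations are indistinguishable, even given the auxiliary information.

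An *input-succinct* obfuscator gives the same guarantee for Turing machines with a common description length $d$, input length $\ell$ and running time $\tau$, all polynomially bounded. Its output can be evaluated efficiently, and the length of its output is a fixed polynomial in $\lambda$, $d$, $\log\ell$ and $\log\tau$. Such an obfuscator is in particular an obfuscator for circuits.

**Injective one-way functions.** Bitansky, Paneth, and Wichs [BPW16] show that polynomially secure iO and one-way functions give a samplable family of one-way functions $f$ on $\{0,1\}^\lambda$ that are injective with overwhelming probability.

**A list-decodable code.** Let $\mathbb F$ be a field whose size $\nu$ is a power of two, and identify its elements with bit vectors. For $w\in\{0,1\}^\lambda$, let $p_w(Z)=\sum_kw_kZ^{k-1}$. Define $E_w:\mathbb F^2\to\{\pm1\}$ by
$$E_w(x,y)=(-1)^{\langle p_w(x),y\rangle}.$$
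This is a Reed–Solomon code concatenated with the Hadamard code. The next lemma is essentially due to Guruswami and Sudan [GS00], and Appendix A proves it in this form.

**Lemma 5.1.** *Let $0<\theta\le1$ and $\nu\ge16\lambda/\theta^2$. Given a rational table $r:\mathbb F^2\to[-1,1]$, a deterministic polynomial-time algorithm outputs a list containing every $w$ with $\mathbb E_{t\in\mathbb F^2}[r(t)E_w(t)]\ge\theta$.*

## 6 A Publicly Traceable Scheme with Very Short Ciphertexts

### 6.1 Construction

Let $\nu$ be the least power of two that is at least $576\lambda M^2$, so that Lemma 5.1 applies with $\theta=1/(6M)$. Ciphertexts are pairs $c=(t,\rho)$ in
$$\mathcal C=\mathbb F^2\times[\lambda M],\qquad m=\lambda M\nu^2=O(\lambda^3N^5).$$
For a function $F:\mathcal C\to\{0,\dots,N\}$ and a decoder $s$, define
$$b_j(F,s)=\frac Mm\sum_{c:\,F(c)=j}s(c),\qquad \varphi_\ell(F,s)=\sum_{j=\ell}^{N}b_j(F,s)-\frac{\ell(M-\ell)}{4M}$$
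for $0\le j\le N$ and $0\le\ell\le M$. The *winner* $W(F,s)$ is the least $\ell\in\{0,\dots,M\}$ that maximizes $\varphi_\ell$. Note that $\varphi_\ell$ depends on $F$ only through the set $\{c:F(c)\ge\ell\}$.

> **$\mathsf{Setup}(1^\lambda)$:** Choose puncturable pseudorandom functions $F:\mathcal C\to\{0,\dots,N\}$ and $H:[N]\to\{0,1\}^\lambda$. Let $\tilde{\mathsf P}$ and $\tilde{\mathsf T}$ be obfuscations of the programs below. Output $sk_\ell=(\ell,H(\ell),\tilde{\mathsf P})$ for $\ell\in[N]$, the master key $F$, and $tk=(\tilde{\mathsf P},\tilde{\mathsf T})$.
>
> **$\mathsf{Dec}((\ell,\sigma,\tilde{\mathsf P}),c)$:** Output $\tilde{\mathsf P}(\ell,\sigma,c)$, or $0$ if the key is malformed.
>
> **$\mathsf{Trace}(tk,s)$:** If $\tilde{\mathsf T}(s)=(\ell,\sigma)$, output $(\ell,\sigma,\tilde{\mathsf P})$. Otherwise output $\bot$.
>
> **$\mathsf P(\ell,\sigma,c)$:** If $\sigma=H(\ell)$, output $\mathbb I\{\ell\le F(c)\}$. Otherwise output $0$.
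>
> **$\mathsf T(s)$:** Let $\ell=W(F,s)$. If $\ell\in[N]$, output $(\ell,H(\ell))$. Otherwise output $\bot$.

Each program is padded to the largest size, and running time, among its variants in Section 6.3.

**Theorem 6.1.** *Assuming iO and one-way functions, this scheme is publicly traceable, and its key length and decryption time are $\mathrm{poly}(\lambda)$. If $\mathsf T$ is obfuscated with an input-succinct obfuscator, then also $|tk|\le\mathrm{poly}(\lambda)$.*

#### Parameters

Correctness of decryption is immediate. Every variant of $\mathsf P$ evaluates a constant number of pseudorandom functions, at most one one-way function, and at most one symbol of the code. Since $\log m\le\lambda$, it is a circuit of size $\mathrm{poly}(\lambda)$. Every variant of $\mathsf T$ is a polynomial-time machine whose description has length $\mathrm{poly}(\lambda)$. We may obfuscate it either as a circuit or as a machine, and the proof is the same in both cases.

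### 6.2 Proof of Completeness

Call $F$ *balanced* if, for every $t\in\mathbb F^2$ and every index $j$, the number of $\rho$ with $F(t,\rho)=j$ lies in $[0.9\lambda,1.1\lambda]$. By the Chernoff bound, a random function is unbalanced with probability at most $2M\nu^2e^{-\lambda/300}$. Balance can be tested efficiently, so the pseudorandom $F$ is balanced with overwhelming probability. In that case each $F^{-1}(j)$ has size between $0.9m/M$ and $1.1m/M$.

Let $F$ be balanced and let $s$ be useful. We must show that the winner is neither $0$ nor $M$.

Under (U1) we have $b_0\le-0.3$ and $b_N\ge0.3$. Hence
$$\varphi_1-\varphi_0=-b_0-\frac N{4M}>0,\qquad\varphi_N-\varphi_M=b_N-\frac N{4M}>0 .$$
Under (U2), both $\sum_{j\ge M/2}b_j$ and $-\sum_{j<M/2}b_j$ are at least $0.45M-M/3>M/16$. Hence
$$\varphi_{M/2}-\varphi_M=\sum_{j\ge M/2}b_j-\frac M{16}>0,\qquad\varphi_{M/2}-\varphi_0=-\sum_{j<M/2}b_j-\frac M{16}>0 .$$
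In both cases $W(F,s)\in[N]$, and $\mathsf{Trace}$ outputs that user's key. ∎

### 6.3 Proof of Key Hiding

Fix $i\in[N]$. We first record the effect of the parabola. For any $F$ and $s$,
$$2\varphi_i-\varphi_{i-1}-\varphi_{i+1}=b_i-b_{i-1}-\frac1{2M}.$$
The left side is nonnegative when $i$ is the winner. Therefore
$$W(F,s)=i\quad\Longrightarrow\quad b_i(F,s)-b_{i-1}(F,s)\ge\frac1{2M}. \tag{2}$$

The adversary's view consists of $\tilde{\mathsf P}$, $\tilde{\mathsf T}$ and the values $H(\ell)$ for $\ell\ne i$. To output $sk_i$, it must find $w=H(i)$. Each step below changes the joint distribution of the view and $w$ indistinguishably, so it changes the probability of finding $w$ negligibly.

#### Making the missing secret uniform

Let $\mathsf P^1[F,w]$ and $\mathsf T^1[F,w]$ be the programs that contain the punctured key $H^{\{i\}}$ and use a hardwired string $w$ in place of $H(i)$. When $w=H(i)$ they are equivalent to the originals, so iO lets us switch to them. The view can now be generated from $H^{\{i\}}$ and $w$. By puncturing security, we may take $w$ to be uniform and independent of $F$ and $H$.

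#### Planting the secret in the indices

Let $\pi$ be the permutation of $\{0,\dots,N\}$ that exchanges $i-1$ and $i$. Define
$$F^w(t,\rho)=\begin{cases}F(t,\rho)&\text{if }E_w(t)=+1,\\ \pi(F(t,\rho))&\text{if }E_w(t)=-1.\end{cases}$$
The other users are unaffected by this change:
$$\{c:F^w(c)\ge\ell\}=\{c:F(c)\ge\ell\}\qquad\text{for every }\ell\ne i. \tag{3}$$

**Claim 6.2.** *The obfuscations of $\mathsf P^1[F,w],\mathsf T^1[F,w]$ are indistinguishable from those of $\mathsf P^1[F^w,w],\mathsf T^1[F^w,w]$, even given $w$ and $H$.*

*Proof.* List the ciphertexts in lexicographic order as $c_1,\dots,c_m$. In hybrid $k$, both programs use $F^w$ on $c_1,\dots,c_k$ and $F$ on the rest. We compare hybrids $k-1$ and $k$.

For an index $z$, let $\Gamma(z)$ be the pair of obfuscated programs that use the hardwired index $z$ at $c_k$ and otherwise behave as in hybrid $k$, using only the punctured key $F^{\{c_k\}}$. Write $c_k=(t,\rho)$. Let $\pi_k$ be $\pi$ if $E_w(t)=-1$, and the identity otherwise.

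By iO, hybrid $k-1$ is indistinguishable from $\Gamma(F(c_k))$, and hybrid $k$ from $\Gamma(\pi_k(F(c_k)))$. By puncturing security, these are indistinguishable from $\Gamma(z)$ and $\Gamma(\pi_k(z))$ respectively, where $z$ is uniform and independent of everything else. The last two distributions are identical. Since $m$ is polynomial, the claim follows. ∎

#### Recovering the secret from the input

Sample an injective one-way function $f$ and put $y=f(w)$. For a decoder $s$, define
$$r_s(t)=\frac1{3\lambda}\sum_\rho s(t,\rho)\Big(\mathbb I\{F(t,\rho)=i\}-\mathbb I\{F(t,\rho)=i-1\}\Big).$$
This table does not involve $w$. If $F$ is balanced, at most $2.2\lambda$ terms are nonzero, so $|r_s(t)|\le1$. Passing from $F$ to $F^w$ multiplies the sum by $E_w(t)$. As $M/m=1/(\lambda\nu^2)$, we get
$$b_i(F^w,s)-b_{i-1}(F^w,s)=3\,\mathbb E_t[r_s(t)E_w(t)]. \tag{4}$$

The following programs contain $F$, $H^{\{i\}}$, $i$, $f$ and $y$, but not $w$.

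> **$\mathsf P^2(\ell,\sigma,c)$**
> 1. If $\ell\ne i$ and $\sigma=H^{\{i\}}(\ell)$, output $\mathbb I\{\ell\le F(c)\}$.
> 2. If $\ell=i$ and $f(\sigma)=y$, output $\mathbb I\{i\le F^\sigma(c)\}$.
> 3. Otherwise output $0$.
>
> **$\mathsf T^2(s)$**
> 1. Run the list decoder of Lemma 5.1 on $r_s$, truncated to $[-1,1]$, with $\theta=1/(6M)$.
> 2. If the list contains $w'$ with $f(w')=y$, output $\mathsf T^1[F^{w'},w'](s)$.
> 3. Otherwise let $\ell$ be the least maximizer of $\varphi_\ell(F,s)$ over $\{0,\dots,M\}\setminus\{i\}$. Output $(\ell,H^{\{i\}}(\ell))$ if $\ell\in[N]$, and $\bot$ if not.

**Claim 6.3.** *If $F$ is balanced and $f$ is injective, then $\mathsf P^2$ is equivalent to $\mathsf P^1[F^w,w]$ and $\mathsf T^2$ is equivalent to $\mathsf T^1[F^w,w]$.*

*Proof.* For $\mathsf P^2$, the case $\ell\ne i$ follows from (3). The case $\ell=i$ holds because $f(\sigma)=y$ exactly when $\sigma=w$.

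For $\mathsf T^2$, fix any $s$. If $w$ is in the list, then step 2 applies with $w'=w$, and the outputs agree. Suppose that $w$ is not in the list, so that step 3 applies. Lemma 5.1 gives $\mathbb E_t[r_s(t)E_w(t)]<1/(6M)$. By (4) and (2), $W(F^w,s)\ne i$. Thus $W(F^w,s)$ is the least maximizer of $\varphi_\ell(F^w,s)$ over $\ell\ne i$. By (3), $\varphi_\ell(F^w,s)=\varphi_\ell(F,s)$ for all these $\ell$. So step 3 finds the same winner and gives the same output. ∎

#### Reducing to one-wayness

The hypotheses of Claim 6.3 hold with overwhelming probability, so iO lets us switch to $\mathsf P^2$ and $\mathsf T^2$. The whole view can now be generated from $f$ and $y=f(w)$, by choosing $F$ and $H$ independently. An adversary that finds $w$ therefore inverts $f$ on a uniform input, which happens with negligible probability. This proves key hiding and completes the proof of Theorem 6.1. ∎

## 7 No Public Exposure for Small Universes

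A *reader* is a randomized algorithm $R$ that takes $pk$ and adaptively requests the answers to at most $k\ge2$ queries from $Q$. Like $\mathsf{Read}$, it sees a summary only through its answers.

**Theorem 7.1.** *There is a constant $C$ such that the following holds. Let $R$ be a reader, let $\alpha,\beta\in(0,1/2)$, and put $J=\lfloor8\ln|X|/\alpha^2\rfloor+1$. If $n\ge CJ\log(Jk/\beta)/\alpha$, then there are algorithms $A$ and $A'$ such that, for all $D$ and $pk$:*

1. *$A(D,pk)$ is always $\alpha$-accurate for all of $Q$;*
2. *$A'(\cdot,pk)$ is $(1,0)$-differentially private;*
3. *the outputs of $R(pk)$ on the two algorithms' summaries are within statistical distance $\beta$.*

*Both algorithms and their evaluators run in time polynomial in $n$, $|X|$, $1/\alpha$, $1/\beta$, the running time of $R$, and the time to evaluate a query.*

*Proof.* Algorithm $A'$ maintains a distribution $h$ on $X$, initially uniform. Put $K=\lceil(4/\beta)\ln(4J/\beta)\rceil$. The algorithm repeats the following for at most $J$ rounds and then outputs $h$.

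> 1. Run $R(pk)$ independently $K$ times, answering each query $q$ with $q(h)$. Let $S$ be the set of queries asked. Stop if $S$ is empty.
> 2. Use the exponential mechanism [MT07] to select $(q,\zeta)\in S\times\{\pm1\}$ with score $\zeta(q(D)-q(h))$. Estimate the selected score with Laplace noise. Each mechanism has privacy parameter $1/(2J)$.
> 3. If the estimate is at most $\alpha/2$, stop. Otherwise multiply each $h(x)$ by $e^{\alpha\zeta q(x)}$ and renormalize.

Privacy follows by composition. Scores have sensitivity $1/n$, and there are at most $2Kk$ candidates per round. So by the bound on $n$, with probability at least $1-\beta/2$, every selected score is within $\alpha/4$ of the best and every estimate is within $\alpha/4$ of the truth.

On this event, each update uses a score of at least $\alpha/4$. By Hoeffding's lemma, the update lowers the relative entropy of the empirical distribution of $D$ with respect to $h$ by
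$$\alpha\zeta q(D)-\ln\mathbb E_{x\sim h}\,e^{\alpha\zeta q(x)}\ \ge\ \alpha\zeta(q(D)-q(h))-\alpha^2/8\ \ge\ \alpha^2/8 .$$
That entropy is nonnegative and starts at no more than $\ln|X|$. So the algorithm stops within $J$ rounds, and when it does, $|q(h)-q(D)|\le\alpha$ for all $q\in S$.

Call $h$ *bad* if a fresh run of $R(pk)$, answered by $h$, asks a query with $|q(h)-q(D)|>\alpha$ with probability more than $\beta/4$. In each round, the probability that $h$ is bad and none of the $K$ runs asks such a query is at most $e^{-K\beta/4}\le\beta/(4J)$. Hence the final $h$ is bad with probability at most $3\beta/4$.

Algorithm $A$ runs $A'$ and outputs $(h,D)$. Its evaluator answers $q(h)$ if this is within $\alpha$ of $q(D)$, and answers $q(D)$ otherwise. It is always accurate. With the same coins, $R$ behaves identically on the two summaries unless it asks a query on which $h$ is inaccurate. This has probability at most $3\beta/4+\beta/4=\beta$. ∎

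Now suppose $|X|$ is polynomial, $\alpha\ge1/\lambda$ and $n\ge\lambda^4$, and take $\beta=1/(\lambda n)$. For any efficient reader, the curator $A$ is efficient. The reader exposes at most $1/\lambda$ more rows in expectation against $A$ than against the private algorithm $A'$. So items 1 and 3 of Theorem 1.1 cannot both hold, even with a single exposed row. This is the precise form of Theorem 1.4.

## Appendix A. Proof of Lemma 5.1

For $x,z\in\mathbb F$, let
$$\hat r(x,z)=\mathbb E_y\big[r(x,y)(-1)^{\langle z,y\rangle}\big],\qquad\kappa(x,z)=\lfloor2|\hat r(x,z)|/\theta\rfloor .$$
By Parseval's identity, $\sum_z\hat r(x,z)^2\le1$ for each $x$. Hence $\sum_{x,z}\kappa(x,z)^2\le4\nu/\theta^2$.

We look for a nonzero polynomial $\Psi(Z,Y)$, of degree less than $\nu/2$ in $Z$ and at most $\nu/(2\lambda)$ in $Y$, that vanishes to order $\kappa(x,z)$ at every point $(x,z)$. Vanishing to order $\kappa$ imposes $\kappa(\kappa+1)/2\le\kappa^2$ homogeneous linear conditions. The number of coefficients exceeds $\nu^2/(4\lambda)\ge4\nu/\theta^2$. So $\Psi$ exists, and Gaussian elimination finds it.

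Suppose $\mathbb E_t[r(t)E_w(t)]\ge\theta$, which means that $\sum_x\hat r(x,p_w(x))\ge\theta\nu$. The polynomial $\Psi(Z,p_w(Z))$ has degree less than $\nu$. Counted with multiplicity, its number of roots is at least
$$\sum_x\kappa(x,p_w(x))\ \ge\ \sum_x\Big(\frac{2\hat r(x,p_w(x))}\theta-1\Big)\ \ge\ \nu .$$
It is therefore the zero polynomial. The algorithm of [RR00] finds all polynomials $p$ of degree less than $\lambda$ with $\Psi(Z,p(Z))=0$, deterministically and in time polynomial in $\nu$. We output the coefficient vectors of those whose coefficients lie in $\{0,1\}$. ∎
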